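\documentclass[aps,prl,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Waveform effects on the high-frequency block threshold in FitzHugh-Nagumo neuron models}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A strong high-frequency signal removes the excitability of the cubic FitzHugh-Nagumo model once the ratio of its amplitude to its frequency passes a threshold. We ask whether such a threshold exists when the cubic is replaced by a general N-shaped characteristic. For the noiseless system in the high-frequency (averaged) limit, we determine all periodic charge-balanced currents that have a single threshold for every such characteristic. Among bounded currents, they are exactly those whose voltage ripple is uniformly distributed. The square wave qualifies, whereas no continuous current does. Under a sinusoid, a suitable characteristic loses and recovers its excitability as many times as desired while the amplitude grows. One recovery already occurs if the cubic is made to saturate beyond $|v|=5/4$.
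\end{abstract}

\maketitle

Rapid periodic forcing can change the slow behavior of a nonlinear system completely. It enhances the response of bistable systems to weak signals \cite{landa}, it quenches self-oscillations in feedback loops \cite{zames}, and it blocks conduction in peripheral nerves \cite{bhadra}. In the last context a waveform is commonly rated by its block threshold, the least amplitude that stops the activity, and the thresholds of sinusoidal and rectangular currents have been compared in detail \cite{pena}. The simplest setting for this effect is the FitzHugh-Nagumo (FHN) model \cite{fitzhugh}, whose cubic nonlinearity stands in for the N-shaped current-voltage characteristic of a membrane.

Cubero, Baltan\'as, and Casado-Pascual \cite{cubero} showed that a high-frequency (HF) sinusoid eliminates the Hopf bifurcation of the FHN model, and with it the excitability, for \emph{all} amplitude-to-frequency ratios above a critical one. Averaging has since been applied to pulse propagation \cite{ratas}, to other cell models and networks \cite{weinberg,pyragas}, and to modulated amplitudes \cite{cerpa,paduro}. However, the conclusion that a stronger signal cannot undo the block was read off from an explicit formula for the cubic. It is natural to ask whether it follows from the N shape alone.

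In this paper we show that the answer depends on the waveform, and we find all the waveforms for which it is affirmative. We consider the noiseless system
\begin{align}
\varepsilon\dot v&=f(v)-w+S+\Gamma(t),\label{eq:v}\\
\dot w&=\gamma v-w+b,\label{eq:w}
\end{align}
where $S$ is a constant stimulus and $0<\varepsilon<\gamma$. We call the characteristic $f$ \emph{N-shaped} if $f\in C^2$, $\sup f'<\gamma$, and
\begin{equation}
g=f'-\varepsilon
\end{equation}
is positive on a bounded interval $(\alpha,\beta)$, is negative outside $[\alpha,\beta]$, and satisfies $\limsup_{|v|\to\infty}g(v)<0$. For $f(v)=v-v^3$ these are the usual conditions $\varepsilon<1<\gamma$. Any $C^1$ function $g$ with the stated signs and behavior at infinity comes from an N-shaped $f$ after multiplication by a small positive constant. This factor affects none of the signs studied below.

The HF signal is any integrable periodic current with zero mean,
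\begin{equation}
\Gamma(t)=\varepsilon\rho\,\omega X'(\omega t),\qquad \rho\ge0 .
\end{equation}
Here $X$ is $2\pi$-periodic, absolutely continuous, nonconstant, and of zero mean. We call it the \emph{ripple}, since $\rho X(\omega t)$ is the fast part of the voltage. Let $\mu$ be the distribution of $X(\theta)$ for a uniformly distributed phase $\theta$. Its support is the whole range of $X$. As $\omega\to\infty$ with $\rho$ fixed, the variables $v-\rho X(\omega t)$ and $w$ converge on bounded time intervals \cite{sanders} to a solution of
\begin{equation}
\varepsilon\dot v=f_\rho(v)-w+S,\qquad \dot w=\gamma v-w+b,\label{eq:av}
\end{equation}
where $f_\rho(v)=\int f(v+\rho x)\,\mu(dx)$. All our statements concern Eq.~(\ref{eq:av}).

Let us first recall how excitability is decided. Eliminating $w$ gives the Li\'enard equation $\varepsilon\ddot v-G\dot v+k=0$, with
\begin{equation}
G(v,\rho)=\int g(v+\rho x)\,\mu(dx)\label{eq:G}
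\end{equation}
and $k(v)=\gamma v-f_\rho(v)+b-S$. Since $\inf k'>0$, there is a unique fixed point, which sweeps the whole $v$ axis as $S$ varies. Following the criterion of Ref.~\cite{cubero}, we say that the system is \emph{excitable} at $\rho$ if $G(v,\rho)>0$ for some $v$, so that some stimulus destabilizes the fixed point. It is \emph{blocked} at $\rho$ if $G(v,\rho)<0$ for all $v$.

These local conditions have global consequences. Choose $\kappa>0$ with $G\le-2\kappa$ for large $|v|$, and put $H(v)=-\int_0^v(G+\kappa)$. The function $W=\frac12(\varepsilon\dot v+H)^2+\int_0^v(\varepsilon k+\kappa H)$ tends to $+\infty$ at infinity, while $\dot W=-\varepsilon\kappa\dot v^2-kH$ tends to $-\infty$. Hence all trajectories are bounded in forward time. The energy $\varepsilon\dot v^2/2+\int k$ has time derivative $G\dot v^2$, so in a blocked system every trajectory comes to rest, whatever the value of $S$. In an excitable system the fixed point is repelling for an open set of stimuli. For those stimuli every other trajectory tends to a periodic orbit, by the Poincar\'e-Bendixson theorem.

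For the cubic and $X=\sin\theta$ one has $G=1-\varepsilon-3\rho^2/2-3v^2$, which gives the threshold $\sqrt{2(1-\varepsilon)/3}$ of Ref.~\cite{cubero}. The block persists because $g$ increases up to a point $m$ and decreases afterwards. For any such $g$ and $0\le\lambda\le1$, we have $g(m+\lambda(y-m))\ge g(y)$, and thus $G(m+\lambda(v-m),\lambda\rho)\ge G(v,\rho)$ for every waveform. An N-shaped characteristic need not have this property. We speak of \emph{re-entrance} when the system is blocked at some $\rho_1$ and excitable at some $\rho_2>\rho_1$.

A mild change in the cubic is enough to produce it. Let $f\in C^2$ be odd, equal to $v-v^3$ for $|v|\le1.25$, nonincreasing for $v\ge1.25$, and constant for $v\ge1.3$, with $f(1.25)-f(1.3)\le0.1$. The change is confined to voltages beyond $2/\sqrt3$, the peak of an unforced spike as $\varepsilon\to0$.

\medskip
(I) \emph{For this characteristic, with $X=\sin\theta$ and the values $\varepsilon=0.02$ and $\gamma=4$ of Ref.~\cite{cubero}, the system is excitable for $\rho\le0.8$, blocked at $\rho=5/6$, and excitable again at $\rho=3/2$.}
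\medskip

Indeed, $f_\rho'(v)=\pi^{-1}\int_0^\pi f'(v+\rho\cos\theta)\,d\theta$. For $\rho\le0.8$ this gives $f'_\rho(0)=1-3\rho^2/2>\varepsilon$. For $\rho=3/2$ and $v=-5/4$, the phases $\theta\le\pi/2$ sample the cubic and contribute $45/(4\pi)-113/32>0.0497$. The other phases contribute at least $-0.1/(\pi\sqrt{1.5^2-0.05^2})>-0.0213$. The sum exceeds $\varepsilon$.

For $\rho=5/6$ we show that $f_\rho'\le0$, and by symmetry we may take $v\le0$. If $v-\rho\ge-5/4$, then $f_\rho'=-1/24-3v^2$. If $v+\rho\le-5/4$, the integrand is nonpositive. Otherwise $v+\rho c=-5/4$, where $c=\cos\vartheta$ and $0<\vartheta<\pi$. Dropping the nonpositive contribution of $\theta>\vartheta$, we obtain $f_\rho'(v)\le-25Q/(12\pi)$, where
\begin{equation}
Q=\vartheta\left[\left(\tfrac32+c\right)^2+\tfrac1{50}\right]-\tfrac32(2+c)\sin\vartheta .
\end{equation}
For $c\ge0$, the Cusa-Huygens inequality $3\sin\vartheta\le(2+c)\vartheta$ gives $Q\ge\vartheta(1/4+c+c^2/2)>0$. For $c=-z<0$, the bounds $\vartheta\ge1.57+z$ and $\sin\vartheta\le1-z^2/2-z^4/8$ give
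\[
Q\ge0.5639-0.94z+0.07z^2+0.25z^3+0.1875z^4 .
\]
This polynomial is convex on $[0,1]$. At $z=3/4$ its value exceeds $0.06$ and its slope lies in $(-0.1,0)$, so it is positive on $[0,1]$. This proves (I).

With more freedom in $f$, the block produced by a sinusoid can be confined to arbitrarily narrow windows within any bounded range of amplitudes.

\medskip
(II) \emph{Let $X=\sin\theta$. Let $\mathcal B\subset(0,\infty)$ be finite and let $\mathcal E\subset[0,\infty)$ be compact, both nonempty and disjoint from each other. There is a smooth N-shaped $f$ for which the system is blocked at every $\rho\in\mathcal B$ and excitable at every $\rho\in\mathcal E$.}
\medskip

To see this, note that $G(v,\rho)$ is the mean of $g$ over the window $[v-\rho,v+\rho]$ with density $1/(\pi\sqrt{d_1d_2})$, where $d_1$ and $d_2$ are the distances to the two ends. The density is convex and symmetric. Therefore, among segments of length $h\le2\rho$, those at the ends of the window have the largest mass, namely $(2/\pi)\arcsin\sqrt{h/2\rho}$.

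Fix $R>\max(\mathcal B\cup\mathcal E)$, and put $r_0=\min\mathcal B$ and $\zeta=1/(2\pi\sqrt{2R})$. Fix also $K>4/(\pi^2\zeta^2r_0)$. Let $\chi$ be smooth, even, and supported in $[-1,1]$, with $\chi(0)=1$, $\chi(1/2)\ge1/2$, and $\chi'<0$ on $(0,1)$. Let $\psi$ be smooth and compactly supported, with $0\le\psi\le1$ and $\psi=1$ on $[-K-3,K+3]$. For small $\delta>0$, the function
\begin{equation}
g(y)=\chi\!\left(\frac y\delta\right)-\zeta\sqrt\delta-\sum_{r\in\mathcal B}\sum_\pm\psi\!\left(\frac{y\pm2r}{\delta}\right)
\end{equation}
has the required signs.

Take $\rho\in\mathcal B$. If both ends of the window are farther than $(K+1)\delta$ from the origin, the mass of $[-\delta,\delta]$ is at most $2\delta/(\pi\sqrt{K\delta r_0})<\zeta\sqrt\delta$, so $G<0$. If one end is within that distance, the segment of length $2\delta$ at the other end lies where one of the $\psi$ terms equals one. Its mass is at least that of $[-\delta,\delta]$, so again $G<0$.

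Now take $\rho\in\mathcal E$ and $v=\rho-\delta/2$. The mass of $[-\delta/2,\delta/2]$ is at least $(2/\pi)\sqrt{\delta/2R}=4\zeta\sqrt\delta$. For small $\delta$, the supports of the $\psi$ terms stay at a distance at least $\min\{r_0,\mathrm{dist}(\mathcal B,\mathcal E)\}$ from both ends, so their mass is $O(\delta)$. Hence $G\ge\zeta\sqrt\delta-O(\delta)>0$ uniformly on $\mathcal E$, and (II) follows.

Let us now turn to arbitrary waveforms. Translating $X$ only translates $G$ in $v$, and rescaling $X$ only rescales $\rho$. In Eq.~(\ref{eq:G}) we may therefore assume that the support of $\mu$ is $[0,1]$. We say that the ripple has \emph{convex flanks} if $\mu$ has a density $p$, continuous and positive on $(0,1)$, and there are points $0\le m_-\le m_+\le1$ with the following properties. The density is constant on $(m_-,m_+)$. It is $C^1$ with $p'>0$ on $(0,m_-)$, and $C^1$ with $p'<0$ on $(m_+,1)$. On each of these two flanks the decay length
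\begin{equation}
\ell=p/|p'|
\end{equation}
is a convex function that tends to zero at the outer end. Any of the three intervals may be empty. Our main result is the following alternative.

\medskip
(III) \emph{If the ripple has convex flanks, then every N-shaped $f$ has a threshold $\rho_c\in(0,\infty)$ such that the system is excitable for $\rho<\rho_c$ and blocked for $\rho>\rho_c$. For every other ripple, some smooth N-shaped $f$ shows re-entrance.}
\medskip

Examples of convex flanks are the densities proportional to $x^i(1-x)^j$ with $i,j\ge0$. For $i+j>0$ and $m=i/(i+j)$, this is seen from $-(i+j)p/p'=m(1-m)/(x-m)+1-m-x$. However, a nonempty flank requires an unbounded current. On a right flank, convexity gives $\ell\le C(1-x)$ near $x=1$, which forces $p\to0$, and likewise on a left flank. On the other hand, the ripple must cross every subinterval of its range, so $p\ge1/(2\pi\sup|X'|)$. Thus (III) has the following consequence.

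\medskip
(IV) \emph{A bounded current has a single threshold for every N-shaped $f$ if and only if its ripple is uniformly distributed.}
\medskip

A rectangular current with one positive phase, one negative phase, and no pause satisfies this condition, for any duty cycle. A pause between the phases violates it, because it gives $\mu$ an atom. So does every continuous current: $X'$ vanishes at the maxima of $X$, and hence $\mu([1-\delta,1])/\delta\to\infty$ as $\delta\to0$. Among bounded currents that are odd in $\theta$ and nonnegative on $(0,\pi)$, the square wave is the only one left, since $X$ must be linear on $[0,\pi]$. Its threshold has a geometric meaning. For a ripple uniform on $[-1,1]$ we have $G=[F(v+\rho)-F(v-\rho)]/2\rho$, where $F(v)=f(v)-\varepsilon v$. Therefore $2\rho_c$ is the length of the longest horizontal chord of the graph of $F$.

The description of HF forcing through the amplitude distribution $\mu$ is classical in the theory of dither \cite{zames}. A threshold for the loss of excitability under smoothing by intrinsic noise has recently been obtained for a particular neuron model \cite{koo}. Re-excitation above the block threshold has been seen in simulations of spatially extended axons \cite{pelot}, whereas the effect found here occurs in a single unit and is caused by the waveform alone. The closest mathematical precedent that we know of is Lehmann's comparison of location experiments \cite{lehmann}. There, a log-concave noise becomes less informative for monotone decision problems when it is scaled up. Our treatment of half-lines below parallels that theory, and the separation argument is of the kind used in comparing experiments. In contrast to that setting, $g$ changes sign twice, and log-concavity is no longer sufficient. For instance, a Gaussian density truncated to an interval does not have convex flanks.

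We now prove (III), writing $\langle\cdot\rangle$ for the integral with respect to $\mu$. Suppose first that the ripple has convex flanks. Put $u=-p'/p$ on the flanks and $u=0$ on the rest of $(0,1)$. A positive convex function that tends to zero at one end of an interval is strictly monotone. Hence $u$ is nondecreasing, and $p$ extends to an absolutely continuous function on $[0,1]$.

The inverse of $\ell$ on the right flank, continued by the constant $m_+$, is a convex function $x_+$ on $(0,\infty)$. The inverse on the left flank, continued by $m_-$, is a concave function $x_-$. For an empty flank these functions are constant. Define $\Psi(0)=0$ and
\begin{equation}
\Psi(y)=y\,x_\pm(1/|y|)\quad\text{for }\pm y>0 .
\end{equation}
The map $y\mapsto y\,\phi(1/y)$ is convex on $(0,\infty)$ whenever $\phi$ is, so $\Psi$ is convex on each half-line. Its one-sided slopes at the origin are $m_-\le m_+$, so it is convex on $\mathbb R$. All its slopes lie in $[0,1]$, because $0\le\Psi(y)/y\le1$. By construction,
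\begin{equation}
(x-s)u(x)=\Psi(u(x))-s\,u(x)\label{eq:psi}
\end{equation}
for every $s$. In particular, this expression is nondecreasing in $x$ for $s=0$ and nonincreasing for $s=1$.

Suppose that $G(\cdot,\rho_0)$ has maximum zero, attained at $v_0$. We claim that
\begin{equation}
\partial_\rho G(v_0,\rho_0)<0 .\label{eq:down}
\end{equation}
Note that $\rho_0>0$, and let $q(x)=g(v_0+\rho_0x)$. Then $\langle q\rangle=\langle q'\rangle=0$ and $\rho_0\partial_\rho G=\langle xq'\rangle$. An integration by parts gives, for all $s$ and $a$,
\begin{align}
\rho_0\,\partial_\rho G={}&(1-s)q(1)p(1)+s\,q(0)p(0)\nonumber\\
&+\left\langle q\,[(x-s)u-a]\right\rangle .\label{eq:parts}
\end{align}
Let $(x_1,x_2)$ be the interval on which $q>0$. Since $\langle q\rangle=0$, the function $q$ takes both signs in $(0,1)$, and there are three cases. If $x_2\ge1$, take $s=1$ and $a=(x_1-1)u(x_1)$. If $x_1\le0$, take $s=0$ and $a=x_2u(x_2)$. If $0<x_1<x_2<1$, let $a+sy$ be the line that meets the graph of $\Psi$ at $y=u(x_1)$ and $y=u(x_2)$, or a supporting line if these values coincide.

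In every case $s\in[0,1]$, and Eq.~(\ref{eq:psi}) shows that $q\,[(x-s)u-a]\le0$ on $(0,1)$. Moreover, $q$ is negative at each endpoint of $[0,1]$ different from $s$. Thus all three terms in Eq.~(\ref{eq:parts}) are nonpositive. If the last one vanishes, then $(x-s)u=a$ almost everywhere, so $|x-s|^ap$ is constant on each side of $s$. In that case $p$ is positive at an endpoint different from $s$, and the corresponding boundary term is negative. This proves Eq.~(\ref{eq:down}).

Let $M(\rho)=\sup_vG(v,\rho)$. Outside a bounded interval, $g$ stays below a negative constant. Hence, for $\rho$ in a bounded range, $G$ stays below that constant outside a fixed compact set of values of $v$. In particular, $M$ is attained and continuous wherever it exceeds that constant. We have $M(0)>0$, and $M<0$ for large $\rho$ because $p$ is bounded.

At a zero $\rho_0$ of $M$, Eq.~(\ref{eq:down}) gives $M>0$ just below $\rho_0$. It also gives $M<0$ just above $\rho_0$. Otherwise there would be sequences $\rho_n\downarrow\rho_0$ and $v_n\to v_0$ with $G(v_n,\rho_n)\ge0\ge G(v_n,\rho_0)$. Then $v_0$ would be a maximizer at $\rho_0$ with $\partial_\rho G\ge0$, by the mean value theorem. Every zero of $M$ is therefore a downward crossing, so there is exactly one. This is the threshold $\rho_c$.

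For the converse, assume that no smooth N-shaped $f$ shows re-entrance. No regularity of $\mu$ is assumed. Let $I$ be one of the intervals $(x_1,x_2)$, $(x_1,\infty)$, or $(-\infty,x_2)$, with its finite ends in $(0,1)$. Let $\mathcal C_I$ be the convex cone of smooth functions on $\mathbb R$ that are positive on $I$, are negative outside its closure, and have simple zeros. We claim that no $q\in\mathcal C_I$ satisfies
\begin{equation}
\langle q\rangle=0,\quad\langle xq'\rangle>0,\quad\langle(x-1)q'\rangle>0 .\label{eq:forbidden}
\end{equation}

Suppose that $q$ does, and let $G_q$ denote the integral (\ref{eq:G}) with $q$ in place of $g$. Uniformly in $s\in[0,1]$,
\[
G_q(s\tau,1-\tau)=-\tau\langle(x-s)q'\rangle+O(\tau^2),
\]
which is negative for a sufficiently small fixed $\tau>0$. By continuity there are small $\sigma,c_0>0$ such that $q_0=q+c_0$ satisfies $G_{q_0}(v,1-\tau)<0$ for $-2\sigma\le v\le\tau+2\sigma$. We also take $c_0$ so small that $q_0$ has the same pattern of signs as $q$ on $[-1,2]$, with simple zeros in $(0,1)$.

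For large $\Lambda$, choose a smooth $g$ that equals $q_0$ on $[0,1]$, is at most $q_0$ on $[-1,2]$, and equals $-\Lambda$ outside $[-\sigma,1+\sigma]$. If $q_0$ is negative at an endpoint of $[0,1]$, we keep $g$ negative beyond it. If $q_0$ is positive there, we let $g$ pass through one simple zero. Then $g$ has the signs required of an N-shaped characteristic, and it has an upper bound independent of $\Lambda$.

For this $g$ we still have $G(v,1-\tau)<0$ when $-2\sigma\le v\le\tau+2\sigma$. For any other $v$, the set where $g=-\Lambda$ receives a mass of at least $\min\{\mu([0,\sigma]),\mu([1-\sigma,1])\}>0$, so $G(v,1-\tau)<0$ once $\Lambda$ is large. The system is thus blocked at $\rho=1-\tau$, while $G(0,1)=c_0>0$. This is re-entrance, and the claim follows.

The triples $(\langle q\rangle,\langle xq'\rangle,\langle(x-1)q'\rangle)$ with $q\in\mathcal C_I$ therefore form a convex cone disjoint from $\{0\}\times(0,\infty)^2$. Separating the two cones by a plane, we find $t_0,t_1\ge0$ and $a_0$, not all zero, such that
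\[
t_0\langle xq'\rangle+t_1\langle(x-1)q'\rangle\le a_0\langle q\rangle,\qquad q\in\mathcal C_I .
\]
Since $\langle q\rangle$ takes both signs on $\mathcal C_I$, we can normalize to $t_0+t_1=1$. Put $s=t_1$ and $a=a_0+1$. We may add to $q$ an arbitrarily large multiple of a nonnegative test function supported in $I$, or of a nonpositive one supported outside $\bar I$. It follows that the distribution $L=(x-s)\mu'+a\mu$ satisfies
\begin{equation}
L\ge0\ \text{ in }I,\qquad L\le0\ \text{ in }\mathbb R\setminus\bar I .\label{eq:L}
\end{equation}
Here $s\in[0,1]$ and $a$ depend on $I$. Away from $x=s$,
\begin{equation}
\left(|x-s|^a\mu\right)'=\frac{|x-s|^a}{x-s}\,L .\label{eq:factor}
\end{equation}

Take first $I=(x_1,\infty)$. If $s<1$, Eqs.~(\ref{eq:L}) and (\ref{eq:factor}) make $|x-s|^a\mu$ a nonnegative nondecreasing function for $x>\max\{s,x_1\}$. It vanishes for $x>1$, and hence on that whole half-line. This is impossible because $1$ lies in the support of $\mu$. Therefore $s=1$, and $(1-x)^a\mu$ is a nondecreasing function on $(-\infty,x_1)$ and a nonincreasing function on $(x_1,1)$.

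As $x_1$ is arbitrary, $\mu$ has on $(-\infty,1)$ a density $p$ of locally bounded variation. It is positive on $(0,1)$ because $0$ lies in the support. The mirror argument, with $I=(-\infty,x_2)$, excludes an atom at $1$. If $x_1$ is a continuity point of $p$, then $(1-x)^ap$ is maximal at $x_1$. In other words, the graph of $\ln p$ as a function of $z=-\ln(1-x)$ lies below a straight line that touches it at $x_1$. The infimum of all these lines is concave and equals $\ln p$ at every continuity point. We may thus take $\ln p$ to be a concave function of $z$.

Let $-u$ be the right derivative of $\ln p$ with respect to $x$. Concavity in $z$ means that $(1-x)u$ is nondecreasing, and the mirror argument shows that $xu$ is nondecreasing. Their sum $u$ is then nondecreasing as well. Hence there are $m_-\le m_+$ such that $u$ is negative on $(0,m_-)$, zero on $(m_-,m_+)$, and positive on $(m_+,1)$. If the right flank is nonempty, the monotonicity of $(1-x)u$ gives $\ell=1/u\le C(1-x)$ near $1$, so $\ell$ tends to zero there.

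Finally, take $I=(x_1,x_2)$, where $x_1<x_2$ are continuity points of $u$ in the right flank. On $(0,1)$ we have $L=p\,[a-(x-s)u]$. By Eq.~(\ref{eq:L}), $(x-s)u\le a$ on $I$, with equality at both ends. This rules out $s\le x_1$, for then $(x-s)u$ would be strictly increasing on $[x_1,x_2]$. Hence $a=(x_1-s)u(x_1)<0$. Dividing by $au$, we obtain
\[
\ell(x)\le(x-s)/a\quad\text{on }I,
\]
with equality at both ends. So $\ell$ lies below every chord whose ends belong to a dense set. Being right-continuous, it is convex. It is then continuous on the flank, and $p$ is $C^1$ there. The left flank is treated by reflection. The ripple thus has convex flanks, which completes the proof of (III).

We note that the examples in (II) and (III) do not rely on subtracting $\varepsilon$ from $f'$. The functions $g$ constructed there have simple zeros and yield strict inequalities. If one sets $f'=g$, scaled so that $\max g<\gamma$, then $f$ itself has exactly one rising branch, and the same conclusions hold for all sufficiently small $\varepsilon$.

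In conclusion, for noiseless FHN systems in the HF limit, the existence of a single block threshold does not follow from the N shape alone. It is guaranteed for every N-shaped characteristic exactly when the ripple has convex flanks, which for bounded currents means a uniformly distributed ripple. Within this class of models, a block obtained with a square wave always survives an increase in amplitude, whereas one obtained with a sinusoid may not.

\end{document}
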